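\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\Range}{Range}

\title{Random subspace Hessians retain the optimal\\ second-order rate in convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized subspace Newton methods replace an $n\times n$ Hessian by its restriction to an $s$-dimensional subspace. We show that, for convex functions with Lipschitz Hessian, this costs only lower-order terms in the oracle complexity, up to logarithmic factors. No rank or eigenvalue-decay assumption is needed. Let $m=n/s$ and $X=L_HD^3/\eps\ge1$, where $L_H$ is the Lipschitz constant, $D$ bounds the distance to a minimizer and $\eps$ is the accuracy. If each oracle call returns a gradient and an $s\times s$ sketched Hessian, and $s$ is at least logarithmic, our method needs $\tilde O(X^{2/7}+mX^{1/4}+m^2)$ calls with high probability. If each call returns a gradient and $s$ Hessian-vector products, it needs $\tilde O(X^{2/7}+(mX)^{1/4}+m)$ calls. The leading term is the optimal complexity of methods that see the whole Hessian. Randomization is necessary for this: when $20\le m\le X^{1/3}$, every deterministic method needs $\Omega(\min\{n,m^{1/7}X^{2/7}\})$ calls to either oracle. The method adapts its sketches to a learned metric, which it stores as an $n\times n$ matrix.
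\end{abstract}

\section{Introduction}\label{sec:intro}

Second-order methods need far fewer iterations than first-order methods, but evaluating a Hessian is expensive in high dimension. Random subspace methods reduce this cost by looking at the Hessian in only a few directions. It is natural to ask how much of the speed of a second-order method survives.

We study this question for the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}f(x),
\end{equation}
where $f$ is convex and $\nabla^2f$ is $L_H$-Lipschitz. Let $D$ bound the distance from the initial point to a minimizer, let $\eps\le L_HD^3$ be the desired accuracy in function value, and put
\[
X:=\frac{L_HD^3}{\eps},\qquad m:=\frac ns,
\]
where $s$ is the dimension of the subspace. With full Hessians, the accelerated cubic Newton method needs $O(X^{1/3})$ iterations \cite{Nes08}. The method of Monteiro and Svaiter \cite{MS} and its refinements \cite{CHJJS,KG} reach $O(X^{2/7})$, which is optimal in high dimension \cite{ASS}.

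Our starting point is the randomized subspace regularized Newton method (RS-RNM) of Fuji, Poirion and Takeda \cite{FPT}, which extends the method of \cite{GKLR}. Given a Gaussian matrix $P_k\in\R^{s\times n}$, it moves along
\[
d_k=-P_k^\T\bigl(P_k\nabla^2f(x_k)P_k^\T+\eta_kI_s\bigr)^{-1}P_k\nabla f(x_k).
\]
Those authors ask which properties of a full-space method carry over to its random subspace version. They find that fast local convergence is lost in general, and recover it when $s$ is at least the rank of the Hessian. They leave the extension to state-of-the-art second-order methods for future work.

The global theory for convex functions has a similar shape. To our knowledge, each earlier bound contains a term of first-order type, or needs an assumption on the Hessian, or multiplies the second-order rate by a power of $m$ (see Section~\ref{sec:related}). Such a factor may look unavoidable, since one Hessian contains as many numbers as $m^2$ sketches and changes at every iteration. We show that it can be avoided.

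We use two oracles. In each call the algorithm chooses $x\in\R^n$ and $P\in\R^{s\times n}$.
\begin{itemize}
\item The \emph{sketch oracle} returns $f(x)$, $\nabla f(x)$ and $P\nabla^2f(x)P^\T$. These are the quantities computed by RS-RNM.
\item The \emph{product oracle} returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)P^\T$. It is available at no extra cost when the sketch is formed from $s$ Hessian-vector products.
\end{itemize}
Our main result, Theorem~\ref{thm:main}, is that an $\eps$-minimizer is found with high probability after
\begin{align}
&\tilde O\bigl(X^{2/7}+mX^{1/4}+m^2\bigr)&&\text{calls to the sketch oracle,}\label{eq:intro1}\\
&\tilde O\bigl(X^{2/7}+(mX)^{1/4}+m\bigr)&&\text{calls to the product oracle.}\label{eq:intro2}
\end{align}
The first bound requires $s$ to be at least logarithmic. The notation $\tilde O$ hides the cube of a logarithm, and the size of the Hessian enters only there. The leading term does not depend on $m$. Moreover, \eqref{eq:intro2} is always $\tilde O(X^{1/3}+m)$. Hence, when $X\le n^3$, the rate of the accelerated cubic Newton method is attained with $\tilde O(n)$ Hessian-vector products over the \emph{entire run}.

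We also prove lower bounds. For $20\le m\le X^{1/3}$, deterministic methods need $\Omega(\min\{n,m^{1/7}X^{2/7}\})$ calls, however they choose their subspaces. Randomization therefore gives a polynomial gain. For randomized methods, \eqref{eq:intro2} is optimal up to logarithms when $m\le X^{1/7}$ or $m\ge X^{1/3}$. The same holds for \eqref{eq:intro1} when $m\le X^{1/28}$, or when $m\ge X^{1/4}$ and $s\ge\sqrt n$. These optimality statements assume bounded queries, and that the dimension and the bound on the Hessian are polynomially large. We do not know whether the middle terms are needed in the remaining ranges.

The idea is as follows. If the Hessian has few large eigenvalues, a random sketch is enough to compute the regularized Newton step. If it has many, the step must be damped, but convexity then gives a quadratic lower bound on $f$ that is curved in many directions. We add this curvature to the metric of an accelerated method and draw later sketches in the new metric. The determinant of the metric is bounded, so the second case cannot occur often.

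Unlike RS-RNM, the method requires convexity, stores an $n\times n$ matrix, and takes steps outside the sampled subspace. Our results count oracle calls in exact arithmetic.

Section~\ref{sec:prelim} discusses related methods and collects facts on random matrices. Section~\ref{sec:method} presents the method and Section~\ref{sec:global} analyzes it. Section~\ref{sec:lower} contains the lower bounds and discusses the choice of $s$. Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation:}
The norm $\norm{\cdot}$ is the Euclidean or spectral norm, and $\norm v_B^2=v^\T Bv$. The eigenvalues of a symmetric matrix $H$ are $\mu_1(H)\ge\dots\ge\mu_n(H)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\subsection{Related optimization algorithms}\label{sec:related}

For convex functions, the error bound of the stochastic subspace cubic Newton method \cite{HDRN} after $k$ iterations has a term of order $1/k$ whenever $s<n$. The Krylov variant \cite{JRSMHC} has error $O(1/(sk)+1/k^2)$. The rate $O(1/k^2)$ is obtained in \cite{Han} under a self-concordance condition and a condition that ties the sketch distribution to the Hessian. An accelerated first-order subspace method is given in \cite{OPT}, and a subspace trust region method for non-convex functions in \cite{HPT}.

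A low-rank approximation can also be treated as an inexact Hessian. The resulting bounds depend on the discarded eigenvalues \cite{DSJ}, and a Hessian error of size $\sigma$ adds a term $\sqrt{\sigma D^2/\eps}$ to the accelerated rate \cite{AKG}. The accelerated quasi-Newton method of \cite{JM} has error $\tilde O(\min\{k^{-2},\sqrt n\,k^{-5/2}\})$.

The closest bounds to ours come from lazy Hessian updates \cite{DCJ}. If the Hessian is recomputed every $j$ iterations, the accelerated method of \cite{CLLZ} needs $\tilde O(j+j^{5/7}X^{2/7})$ iterations. A Hessian costs $O(m^2)$ sketch calls or $O(m)$ product calls, so the leading terms obtained in this way are $m^{10/7}X^{2/7}$ and $m^{5/7}X^{2/7}$.

Several of our ingredients are known. The outer iteration is that of \cite{MS}, with the damping of the momentum introduced in \cite{CHJJS}. Accumulating quadratic lower bounds and tracking a log-determinant is the mechanism of the online Newton step \cite{HAK}. Lower bounds built from Hessians of smoothed functions are used in bandit optimization \cite{LG}. Our two linear solvers are versions of Nystr\"om preconditioning \cite{FTU} and of iterative dual random projection \cite{WLMKS}. Our contribution is to combine these so that every failure of the sketch is paid for by growth of the metric.

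\subsection{Properties of random projection}

\begin{lemma}[{\cite[Theorem II.13]{DS}}]\label{lem:gauss}
Let $G\in\R^{s\times p}$ have independent $\mathrm N(0,1/s)$ entries, and let $t>0$. Then $\norm G\le1+\sqrt{p/s}+t$ with probability at least $1-e^{-st^2/2}$. If $p\le s$, the smallest singular value of $G$ is at least $1-\sqrt{p/s}-t$ with the same probability.
\end{lemma}

The next lemma is a form of the usual analysis of subspace iteration \cite{HMT}.

\begin{lemma}\label{lem:power}
Let $G\succeq0$ be $n\times n$ with $\mu:=\mu_\ell(G)>0$, and let $\delta'\in(0,1)$. Let $\Omega\in\R^{n\times\ell}$ be standard Gaussian, let $q=\lceil\log_2(16n^2/\delta'^2)\rceil$, and let the columns of $Q$ be an orthonormal basis of $\Range(G^q\Omega)$. Put $\hat G=GQ(Q^\T GQ)^{-1}Q^\T G$. With probability at least $1-\delta'$, the matrix $Q$ has $\ell$ columns and
\[
Q^\T GQ\succeq\tfrac38\mu I_\ell,\qquad \hat G\preceq G\preceq\hat G+\tfrac92\mu I_n.
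\]
\end{lemma}

\begin{proof}
The case $\ell=n$ is trivial. Otherwise work in an eigenbasis of $G$, and split $G=\operatorname{diag}(G_1,G_2)$ and $\Omega=(\Omega_1;\Omega_2)$ after the $\ell$ largest eigenvalues. We have $\Pr(\|\Omega_1^{-1}\|\ge t)\le2.35\sqrt\ell/t$ by \cite{SST}. Together with Markov's inequality for $\norm\Omega_F^2$, this gives
\[
\|\Omega_2\Omega_1^{-1}\|\le8(n/\delta')^{3/2}\le2^{q-1}
\]
with probability at least $1-\delta'$. The range of $Q$ consists of the vectors $w=(u,Fu)$, where $F=G_2^q\Omega_2\Omega_1^{-1}G_1^{-q}$.

The part of such a $w$ on eigenvalues below $\mu/2$ has norm at most $\norm u/2\le\norm w/2$. Hence $w^\T Gw\ge\frac\mu2\cdot\frac34\norm w^2$.

For the second claim, note that
\[
v^\T(G-\hat G)v=\min_{w\in\Range Q}\norm{v-w}_G^2\ge0.
\]
Let $u$ be the part of $v$ on eigenvalues above $2\mu$, and take $w=(u,Fu)$. Then $\norm{Fu}\le\norm v/2$. Thus $v-w$ has norm at most $\frac32\norm v$ and is supported on eigenvalues at most $2\mu$.
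\end{proof}

\section{Accelerated subspace regularized Newton method}\label{sec:method}

\begin{assumption}\label{ass}
The function $f$ is convex and twice continuously differentiable, and $\nabla^2f$ is $L_H$-Lipschitz on $\R^n$. There is a minimizer $x^*$ with $\norm{x_0-x^*}\le D$, and $\norm{\nabla^2f(x_0)}\le L$. The constants $L_H,D,L$ are known, and $0<\eps\le L_HD^3$.
\end{assumption}

Write $f^*=f(x^*)$. For a failure probability $\delta\in(0,1)$, put
\[
\bar L=L+4L_HD,\qquad \kappa=\bar LD^2/\eps\ge4X,\qquad \Lambda=\log(n\kappa/\delta)>1.
\]
Then $\norm{\nabla^2f}\le\bar L$ within distance $3D$ of $x^*$. Each randomized subroutine uses fresh randomness and has failure probability $\delta'=e^{-c_1\Lambda}$, where $c_1$ is a large absolute constant.

\subsection{A quadratic lower bound}

A convex function lies above its tangent planes. The next lemma shows that a regularized sketched Hessian bends the tangent plane upwards.

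\begin{lemma}\label{lem:cut}
Let $x\in\R^n$, $H=\nabla^2f(x)$, $R>0$ and $\eta=\frac43L_HR$. For a matrix $P$ of full row rank, put
\begin{equation}\label{eq:C}
C=HP^\T\bigl(P(H+\eta I_n)P^\T\bigr)^{-1}PH.
\end{equation}
Then $0\preceq C\preceq H$, and
\begin{align}
f(x+v)&\ge f(x)+\nabla f(x)^\T v+\tfrac12v^\T Cv&&\text{if }\norm v\le R,\label{eq:cut}\\
w^\T Cw&\ge\frac{(w^\T Hw)^2}{w^\T Hw+\eta\norm w^2}&&\text{if }0\ne w\in\Range(P^\T).\label{eq:Clower}
\end{align}
\end{lemma}

\begin{proof}
For every $v$ we have
\begin{equation}\label{eq:var}
v^\T Cv=\max_{u\in\Range(P^\T)}\bigl\{2u^\T Hv-u^\T(H+\eta I_n)u\bigr\}.
\end{equation}
Maximizing over all of $\R^n$ gives $C\preceq H(H+\eta I_n)^{-1}H\preceq H$. Taking $v=w$ and maximizing over multiples of $w$ gives \eqref{eq:Clower}.

Let $\norm v\le R$ and $u=(H+\eta I_n)^{-1}Hv$. Then $\norm u\le R$ and $\norm{v-u}\le R$. By convexity and Taylor's theorem,
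\begin{align*}
f(x+v)&\ge f(x+u)+\nabla f(x+u)^\T(v-u)\\
&\ge f(x)+\nabla f(x)^\T v+u^\T Hv-\tfrac12u^\T Hu
-L_H\norm u^2\bigl(\tfrac16\norm u+\tfrac12\norm{v-u}\bigr)\\
&\ge f(x)+\nabla f(x)^\T v+u^\T Hv-\tfrac12u^\T(H+\eta I_n)u.
\end{align*}
The last two terms add up to $\frac12v^\T H(H+\eta I_n)^{-1}Hv\ge\frac12v^\T Cv$.
\end{proof}

\subsection{The algorithm}

At iteration $k$ the method has a metric $B_k\succeq I_n$. It works with a rescaled function
\begin{equation}\label{eq:phi}
\phi_k(d)=\frac{f(y_k+rB_k^{-1/2}d)}{\lambda_kr^2}.
\end{equation}
An oracle call for $\phi_k$ with matrix $P$ is one call for $f$ with matrix $PB_k^{-1/2}$.

We call a pair $(d,\nu)$ \emph{admissible} for $\phi$ if
\begin{equation}\label{eq:adm}
\nu\ge1,\qquad\norm d\le1,\qquad\norm{\nabla\phi(d)+\nu d}\le\tfrac14\nu\norm d.
\end{equation}
Algorithm~\ref{alg:step} lowers the regularization $\nu$ for as long as one Newton step restores admissibility. It uses the following kind of linear solver, which we construct for both oracles in Section~\ref{sec:solvers}.

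\begin{definition}\label{def:solver}
An \emph{$(\ell,\tau)$-solver} is given $\nu\ge1$, $b\in\R^n$ and a point $d$ at which $H=\nabla^2\phi(d)$ satisfies $0\preceq H\preceq\kappa I_n$. It makes $O(\Lambda)$ oracle calls and returns a vector $\Delta$. If $\mu_\ell(H)\le\tau\nu$, then with probability at least $1-\delta'$,
\[
\norm{(H+\nu I_n)\Delta+b}\le\norm b/30.
\]
\end{definition}

\begin{algorithm}[ht]
\caption{Regularized Newton step for $\phi$}\label{alg:step}
\begin{algorithmic}[1]
\STATE let $\nu$ be the power of two in $[2\kappa,4\kappa)$, and set $d\leftarrow-\nabla\phi(0)/\nu$
\WHILE{$\nu>1$}
\STATE obtain $\Delta$ from the solver at $d$, with regularization $\nu/2$ and $b=\nabla\phi(d)+\frac\nu2d$
\STATE if $(d+\Delta,\nu/2)$ is not admissible, leave the loop (test $\norm{d+\Delta}\le1$ first)
\STATE $(d,\nu)\leftarrow(d+\Delta,\nu/2)$
\ENDWHILE
\RETURN $(d,\nu)$
\end{algorithmic}
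\end{algorithm}

The full method is Algorithm~\ref{alg:main}. We call iteration $k$
\begin{itemize}
\item \emph{undamped} if $\nu_k=1$,
\item \emph{long} if $\nu_k>1$ and $\norm{d_k}>1/20$,
\item \emph{short} if $\nu_k>1$ and $\norm{d_k}\le1/20$.
\end{itemize}
The metric changes only at short iterations.

\begin{algorithm}[ht]
\caption{Accelerated subspace regularized Newton method}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $x_0$, a number $N\ge\max\{4,X^{2/7}\}$, an $(\ell,\tau)$-solver
\STATE $z_0=x_0$, $B_0=I_n$, $A_0=1/\bar L$, $r=DN^{-3/2}$, $\eta=4L_HD$, $k\leftarrow0$
\WHILE{$A_k<D^2/\eps$}
\STATE set $y_k=(Nx_k+z_k)/(N+1)$ and $\lambda_k=N(N+1)/A_k$
\STATE apply Algorithm~\ref{alg:step} to $\phi_k$ in \eqref{eq:phi} to obtain $(d_k,\nu_k)$
\STATE set $\tilde x_k=y_k+rB_k^{-1/2}d_k$ and $g_k=\nabla f(\tilde x_k)$
\IF{the iteration is short}
\STATE compute $Q$ as in Lemma~\ref{lem:power} for $G=\nabla^2\phi_k(d_k)$
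\STATE define $C_k$ by \eqref{eq:C} with $H=\nabla^2f(\tilde x_k)$ and $P=Q^\T B_k^{-1/2}$ ($C_k=0$ if $Q$ is empty)
\ELSE
\STATE $C_k=0$
\ENDIF
\STATE $a_k=A_k/(N\nu_k)$, \quad $A_{k+1}=A_k+a_k$, \quad $B_{k+1}=B_k+a_kC_k$
\STATE $z_{k+1}=z_k-a_kB_{k+1}^{-1}\bigl(g_k+C_k(z_k-\tilde x_k)\bigr)$
\STATE $x_{k+1}=\bigl((A_k-Na_k)x_k+(N+1)a_k\tilde x_k\bigr)/A_{k+1}$, \quad $k\leftarrow k+1$
\ENDWHILE
\RETURN $x_k$
\end{algorithmic}
\end{algorithm}

\section{Global convergence properties}\label{sec:global}

Assumption~\ref{ass} is in force throughout this section. We first prove that the output is correct, then count the iterations, and finally count the oracle calls.

\subsection{Global convergence}

Define
\[
V_k=A_k\bigl(f(x_k)-f^*\bigr)+\tfrac12\norm{z_k-x^*}_{B_k}^2.
\]
The next proposition holds for every outcome of the random choices. It shows in particular that enlarging the metric does not increase $V_k$.

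\begin{proposition}\label{prop:V}
We have $V_0\le D^2$. At every iteration of Algorithm~\ref{alg:main}, the following hold.
\begin{enumerate}
\item[(i)] The points $y_k+rB_k^{-1/2}d$ with $\norm d\le1$ lie within distance $3D$ of $x^*$.
\item[(ii)] The Hessian of $\phi_k$ is $1$-Lipschitz, and its norm is at most $\kappa/16$ on the unit ball.
\item[(iii)] The pair $(d_k,\nu_k)$ is admissible, and
\begin{equation}\label{eq:decrease}
V_{k+1}\le V_k-\frac{15}{32}\,\frac{D^2}{N}\norm{d_k}^2.
\end{equation}
\end{enumerate}
Consequently, if the algorithm stops, its output satisfies $f(x_k)-f^*\le\eps$.
\end{proposition}

\begin{proof}
Since $f(x_0)-f^*\le\bar LD^2/2$, we have $V_0\le D^2$. We argue by induction, with the hypothesis
\[
V_k\le D^2,\qquad\norm{x_k-x^*}\le2.1D.
\]

As $B_k\succeq I_n$, we have $\norm{z_k-x^*}\le\sqrt2D$, and hence $\norm{y_k-x^*}\le2.1D$. Since $r\le D/8$, (i) follows.

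The loop condition gives
\begin{equation}\label{eq:lambda}
\lambda_k\ge N^2\eps/D^2.
\end{equation}
The Lipschitz constant of $\nabla^2\phi_k$ is therefore at most $L_Hr/\lambda_k\le XN^{-7/2}\le1$. On the unit ball its norm is at most $\bar L/\lambda_k\le\kappa/16$. This proves (ii).

Also $\norm{\nabla\phi_k(0)}\le3\bar LD/(\lambda_kr)\le2\kappa$. With (ii), this shows that the initial pair of Algorithm~\ref{alg:step} is admissible. Hence so is the returned pair.

We now prove \eqref{eq:decrease}. We drop the index $k$ and write $+$ for $k+1$. Consider
\[
\psi(u)=\tfrac12\norm{u-z}_B^2+a\Bigl(f(\tilde x)+g^\T(u-\tilde x)+\tfrac12\norm{u-\tilde x}_C^2\Bigr).
\]
This quadratic has Hessian $B_+$ and minimizer $z_+$. Dropping the term with $C$ gives
\[
\psi(z_+)\ge af(\tilde x)+ag^\T(z-\tilde x)-\tfrac12a^2\norm g_{B^{-1}}^2.
\]
By (i) and \eqref{eq:cut} with $R=3D$, we have $\psi(x^*)\le\frac12\norm{z-x^*}_B^2+af^*$. Subtracting,
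\begin{equation}\label{eq:dual}
\tfrac12\norm{z_+-x^*}_{B_+}^2\le\tfrac12\norm{z-x^*}_B^2-a\bigl(f(\tilde x)-f^*\bigr)+ag^\T(\tilde x-z)+\tfrac12a^2\norm g_{B^{-1}}^2.
\end{equation}
Since $Na\le A$, the point $x_+$ is a convex combination of $x$ and $\tilde x$. Thus
\begin{equation}\label{eq:primal}
A_+f(x_+)\le(A-Na)f(x)+(N+1)af(\tilde x)\le Af(x)+af(\tilde x)+Na\,g^\T(\tilde x-x).
\end{equation}
Adding \eqref{eq:dual} and \eqref{eq:primal}, we obtain
\[
V_+\le V+(N+1)a\,g^\T(\tilde x-y)+\tfrac12a^2\norm g_{B^{-1}}^2.
\]
Put $p=\nabla\phi(d)/\nu$. Since $a\lambda=(N+1)/\nu$, we have $aB^{-1/2}g=(N+1)rp$. Therefore
\[
V_+-V\le(N+1)^2r^2\bigl(p^\T d+\tfrac12\norm p^2\bigr)=\tfrac12(N+1)^2r^2\bigl(\norm{p+d}^2-\norm d^2\bigr).
\]
Admissibility gives $\norm{p+d}\le\norm d/4$, and $(N+1)^2r^2\ge D^2/N$. This proves \eqref{eq:decrease}.

To close the induction, write
\[
A_+x_+=Ax+a\bigl(z+(N+1)(\tilde x-y)\bigr).
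\]
The point in parentheses is within $\sqrt2D+(N+1)r\le(\sqrt2+\frac58)D\le2.1D$ of $x^*$, so the same bound $2.1D$ holds for $x_+$.

Finally, at termination $f(x_k)-f^*\le D^2/A_k\le\eps$.
\end{proof}

\subsection{Global iteration complexity}

We say that a subroutine \emph{fails} if the hypothesis of Definition~\ref{def:solver} or Lemma~\ref{lem:power} holds and its conclusion does not. We first show that a short iteration reveals many large eigenvalues.

\begin{lemma}\label{lem:short}
Suppose that iteration $k$ is short and that the solver does not fail in it. Then
\[
\mu_\ell\bigl(\nabla^2\phi_k(d_k)\bigr)>\tau\nu_k/2.
\]
\end{lemma}

\begin{proof}
Drop the index $k$, and put $H=\nabla^2\phi(d)$ and $\nu'=\nu/2\ge1$. Algorithm~\ref{alg:step} rejected a pair $(d+\Delta,\nu')$. Assuming $\mu_\ell(H)\le\tau\nu'$, we show that this pair was admissible.

Let $e=\nabla\phi(d)+\nu d$, so that $\norm e\le\frac12\nu'\norm d$. The solver received $b=e-\nu'd$, of norm at most $\frac32\nu'\norm d$. Its residual $\rho=(H+\nu'I_n)\Delta+b$ thus satisfies $\norm\rho\le\frac1{20}\nu'\norm d$. It follows that $\norm\Delta\le1.55\norm d$. Moreover,
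\[
d+\Delta=\bigl(I_n+\nu'(H+\nu'I_n)^{-1}\bigr)d+(H+\nu'I_n)^{-1}(\rho-e).
\]
The first term has norm between $\norm d$ and $2\norm d$, and the second has norm at most $0.55\norm d$. Hence
\[
0.45\norm d\le\norm{d+\Delta}\le2.55\norm d\le1.
\]
By Proposition~\ref{prop:V}(ii) and $\norm d\le1/20$,
\[
\norm{\nabla\phi(d+\Delta)+\nu'(d+\Delta)}\le\norm\rho+\tfrac12\norm\Delta^2\le0.111\,\nu'\norm d\le\tfrac14\nu'\norm{d+\Delta}.
\]
So the pair was admissible, a contradiction.
\end{proof}

\begin{proposition}\label{prop:count}
Algorithm~\ref{alg:main} makes at most $1+(N+1)\log\kappa$ undamped iterations and at most $854N$ long iterations. As long as no subroutine fails, the number of short iterations is at most
\begin{equation}\label{eq:shortcount}
240\,\frac n\ell\,\log(1+2\kappa)\,\max\Bigl\{1,\ \frac1{\tau N},\ \frac X{\tau^2N^3}\Bigr\}.
\end{equation}
\end{proposition}

\begin{proof}
An undamped iteration multiplies $A_k$ by $1+1/N$, and the algorithm stops once $A_k\ge\kappa A_0$. This gives the first bound. The second follows from \eqref{eq:decrease} and $0\le V_k\le D^2$.

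Consider a short iteration, and put $h=3\tau\nu_k/16$ and $H=\nabla^2f(\tilde x_k)$. By Lemmas~\ref{lem:short} and~\ref{lem:power}, every $w$ in the $\ell$-dimensional space $\Range(B_k^{-1/2}Q)$ satisfies
\[
w^\T Hw\ge h\lambda_k\norm w_{B_k}^2.
\]
The function $t\mapsto t^2/(t+\eta)$ is increasing for $t\ge0$, and $\norm w\le\norm w_{B_k}$. So \eqref{eq:Clower} gives, on this space,
\[
a_kw^\T C_kw\ge\xi\norm w_{B_k}^2,\qquad
\xi:=a_kh\lambda_k\cdot\frac{h\lambda_k}{h\lambda_k+\eta}.
\]
Here $a_kh\lambda_k=3\tau(N+1)/16$. Since $\nu_k\ge2$, \eqref{eq:lambda} gives $h\lambda_k/\eta\ge3\tau N^2/(32X)$. Therefore
\[
\xi\ge\frac{3\tau N}{32}\min\Bigl\{1,\frac{3\tau N^2}{32X}\Bigr\}\ge\frac1{120}\min\Bigl\{\tau N,\frac{\tau^2N^3}X\Bigr\}.
\]
By the Courant--Fischer theorem, the positive semidefinite matrix $a_kB_k^{-1/2}C_kB_k^{-1/2}$ has $\ell$ eigenvalues at least $\xi$. Hence
\[
\log\det B_{k+1}-\log\det B_k\ge\ell\log(1+\xi)\ge\tfrac\ell2\min\{1,\xi\}.
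\]
On the other hand, $C_j\preceq\bar LI_n$ for all $j$, and $\sum_ja_j\le2D^2/\eps$. So $\log\det B_k$ is nondecreasing and stays in $[0,\,n\log(1+2\kappa)]$. This proves \eqref{eq:shortcount}.
\end{proof}

\subsection{Oracle complexity}\label{sec:solvers}

It remains to construct the solvers.

\begin{lemma}\label{lem:prodsolver}
The product oracle admits an $(s,1)$-solver.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:power} to $G=H+\nu I_n$ with $\ell=s$. Computing $\hat G$ takes $q+1=O(\Lambda)$ calls. Put $Z=\hat G+9\nu I_n$. If $\mu_s(H)\le\nu$, then $\mu_s(G)\le2\nu$, so $G\preceq Z\preceq10G$ with probability at least $1-\delta'$.

Starting from $\Delta_0=0$, iterate $\Delta_{j+1}=\Delta_j-Z^{-1}(G\Delta_j+b)$. Each step costs one call and multiplies the $Z^{-1}$-norm of the residual by at most $9/10$. The condition number of $Z$ is $O(\kappa)$, so $O(\Lambda)$ steps suffice.
\end{proof}

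With the sketch oracle, a single regularized sketched Hessian $PHP^\T+\nu I_s$ serves the same purpose, under a stronger condition on the spectrum.

\begin{lemma}\label{lem:sketchsolver}
There is an absolute constant $c_2$ such that, for $s\ge c_2\Lambda$, the sketch oracle admits an $(\ell,\tau)$-solver with $\ell=\lceil s/1600\rceil$ and $\tau=1/(6400m)$.
\end{lemma}

\begin{proof}
Draw $P\in\R^{s\times n}$ with independent $\mathrm N(0,1/s)$ entries, and query $PHP^\T$. Put $S=P^\T P$ and
\[
J=\nu^{-1}\bigl(I_n-HP^\T(PHP^\T+\nu I_s)^{-1}P\bigr)=(\nu I_n+HS)^{-1}.
\]
Starting from $\Delta_0=0$, iterate
\begin{equation}\label{eq:iter}
\Delta_{j+1}=\Delta_j-J\bigl((H+\nu I_n)\Delta_j+b\bigr).
\end{equation}
Each step needs two products of $H$ with a vector. We first take these to be exact.

Let $U$ be spanned by the top $\ell-1\le s/1600$ eigenvectors of $H$. By Lemma~\ref{lem:gauss}, with probability at least $1-2e^{-s/3200}-e^{-s/2}\ge1-\delta'$,
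\[
\norm P\le3\sqrt m,\qquad\bigl|\norm{Pu}-\norm u\bigr|\le\norm u/20\quad(u\in U).
\]
Suppose that $\mu_\ell(H)\le\tau\nu$. For $v\in\R^n$, let $w=H^{1/2}v$. The part of $w$ orthogonal to $U$ has norm at most $\sqrt{\tau\nu}\norm v$. Therefore
\[
\bigl|\norm{Pw}-\norm w\bigr|\le\frac{\norm w}{20}+4\sqrt{m\tau\nu}\norm v=\frac{\norm w+\sqrt\nu\norm v}{20}\le\frac{\norm v_{H+\nu I_n}}{10}.
\]
With $K=H^{1/2}SH^{1/2}$ and $Z=K+\nu I_n$, this implies
\[
\pm(K-H)\preceq\tfrac13(H+\nu I_n)\preceq\tfrac12Z.
\]

Each step of \eqref{eq:iter} multiplies the error by
\[
E=I_n-J(H+\nu I_n)=JH(S-I_n)=H^{1/2}Z^{-1}H^{1/2}(S-I_n).
\]
Hence
\[
E^j=H^{1/2}Z^{-1/2}\bigl(Z^{-1/2}(K-H)Z^{-1/2}\bigr)^{j-1}Z^{-1/2}H^{1/2}(S-I_n),
\]
and $\norm{E^j}\le\frac32\cdot2^{1-j}\cdot9m$. The initial error is at most $\norm b/\nu$, so the residual after $j$ steps is at most $27m(1+\kappa)2^{-j}\norm b$. It falls below $\norm b/60$ after $O(\Lambda)$ steps.

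Finally, replace each product $Hv$ by $(\nabla\phi(d+tv)-\nabla\phi(d))/t$. This costs one call and has error at most $t\norm v^2/2$. The recursion has a fixed number of steps, and its coefficients are bounded in terms of known quantities. We may therefore fix $t>0$ so small that the final residual changes by at most $\norm b/60$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds, and let $1\le s\le n$ and $\delta\in(0,1)$. In each of the following cases, with probability at least $1-\delta$, Algorithm~\ref{alg:main} returns a point $x$ with $f(x)-f^*\le\eps$ within the stated number of calls.
\begin{enumerate}
\item[(i)] With the product oracle and $N=\max\{4,X^{2/7},(mX)^{1/4}\}$, the number of calls is
\[
O\Bigl(\bigl(X^{2/7}+(mX)^{1/4}+m\bigr)\Lambda^3\Bigr).
\]
\item[(ii)] With the sketch oracle, $s\ge c_2\Lambda$ and $N=\max\{4,X^{2/7},mX^{1/4}\}$, the number of calls is
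\[
O\Bigl(\bigl(X^{2/7}+mX^{1/4}+m^2\bigr)\Lambda^3\Bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The accuracy follows from Proposition~\ref{prop:V}. Algorithm~\ref{alg:step} uses the solver $O(\Lambda)$ times, so it makes $O(\Lambda^2)$ calls. A short iteration needs, in addition, $O(\Lambda)$ products of the Hessian with an $n\times\ell$ matrix. Suppose first that no subroutine fails.

(i) Use Lemma~\ref{lem:prodsolver}. Since $mX/N^3\le N$, Proposition~\ref{prop:count} gives $O((N+m)\Lambda)$ iterations. Each costs $O(\Lambda^2)$ calls.

(ii) Use Lemma~\ref{lem:sketchsolver}. Since $N\ge m$ and $m^4X/N^3\le N$, the bound \eqref{eq:shortcount} is $O((m+N/m)\Lambda)$. There are again $O((N+m)\Lambda)$ iterations.

To compute $HW$ for $W\in\R^{n\times\ell}$, query sketches whose rows consist of $W^\T$ and $\lfloor s/2\rfloor$ coordinate vectors. Each such call gives $\lfloor s/2\rfloor$ rows of $HW$, so $O(m)$ calls suffice. The additional cost of all short iterations is thus $O((m^2+N)\Lambda^2)$.

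In both cases the stated number of iterations involves $O((N+m)\Lambda^2)=O(\delta e^{3\Lambda})$ subroutine runs. Conditionally on the past, each fails with probability at most $e^{-c_1\Lambda}$. For $c_1$ large enough, a union bound completes the proof.
\end{proof}

The result also applies when the gradient is restricted to the subspace. Call the map
\[
(x,P)\mapsto\bigl(f(x),\,P\nabla f(x),\,P\nabla^2f(x)P^\T\bigr)
\]
the \emph{restricted oracle}. Here a gradient costs about $m$ calls and a Hessian about $m^2$.

\begin{corollary}\label{cor:restricted}
Under Assumption~\ref{ass}, and for $2\le s\le n$, an $\eps$-minimizer can be found with probability at least $1-\delta$ using
\[
O\Bigl(\bigl(mX^{2/7}+m^{5/4}X^{1/4}+m^2\bigr)\Lambda^3\Bigr)
\]
calls to the restricted oracle. For $X\le m^3$ this is $O(m^2\Lambda^3)$.
\end{corollary}

\begin{proof}
As in the proof of Theorem~\ref{thm:main}(ii), $O(m)$ restricted calls simulate one product call with $\lfloor s/2\rfloor$ rows. The coordinate rows also give the gradient. Apply Theorem~\ref{thm:main}(i).
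\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section $x_0=0$. An algorithm must work for all functions satisfying Assumption~\ref{ass} with the given constants. Its output after $T$ calls is denoted by $x_{T+1}$.

\subsection{Impossibility of the optimal rate with deterministic subspaces}

We modify the cubic chain of \cite{ASS} by grouping its links into blocks. For $\zeta\in\R^t$, define the differences
\[
\omega_l=\zeta_l-\zeta_{l+1}\quad(l<t),\qquad\omega_t=\zeta_t.
\]
The map $\zeta\mapsto\omega$ is invertible, has norm at most $2$, and satisfies $\sum_l\omega_l=\zeta_1$.

\begin{theorem}\label{thm:det}
Let $20\le m\le X^{1/3}$. Every deterministic algorithm that finds an $\eps$-minimizer needs
\[
\Omega\bigl(\min\{n,\ m^{1/7}X^{2/7}\}\bigr)
\]
calls to the product oracle in the worst case. The same bound therefore holds for the sketch oracle.
\end{theorem}

\begin{proof}
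Put $j=\lfloor m/20\rfloor$ and
\[
t_0=\min\Bigl\{\frac n4,\ \frac12\Bigl(\frac{X\sqrt j}{48}\Bigr)^{2/7}\Bigr\}.
\]
Since $X\ge8000j^3$ and $n\ge20j$, we have $t_0\ge2j$. Let $t$ be the largest multiple of $2j$ not exceeding $t_0$, so that $t\ge t_0/2$. We show that $T=t/2$ calls are not enough.

Split $\omega$ into consecutive blocks $\omega_{[b]}$ of length $j$, and let
\[
F(\zeta)=\frac13\sum_b\norm{\omega_{[b]}}^3-\sqrt j\,\zeta_1=\sum_b\Bigl(\frac13\norm{\omega_{[b]}}^3-\sqrt j\,\mathbf 1^\T\omega_{[b]}\Bigr).
\]
The Hessian of $\frac13\norm{\cdot}^3$ is $2$-Lipschitz \cite{Nes08}. Hence $F$ is convex with $16$-Lipschitz Hessian, and $\nabla^2F(0)=0$.

Each summand has minimum $-\frac23j^{3/2}$, attained at $\omega_{[b]}=\mathbf 1$. So the minimizer of $F$ has norm at most $t^{3/2}$. If $\zeta_l=0$ for all $l>t/2$, then half of the blocks vanish, and $F(\zeta)-\min F\ge t\sqrt j/3$.

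For $U\in\R^{n\times t}$ with orthonormal columns $u_l$, put
\begin{equation}\label{eq:hard}
f(x)=\frac{L_H\beta^3}{16}F(U^\T x/\beta)
\end{equation}
with $\beta=Dt^{-3/2}$. This function satisfies Assumption~\ref{ass}. At every point orthogonal to all $u_l$ with $l>t/2$, its error is at least
\[
\frac{L_HD^3\sqrt j}{48\,t^{7/2}}>\eps.
\]

We choose the columns during the run. After the $l$-th query $(x_l,P_l)$, choose a unit vector $u_l$ orthogonal to
\[
u_1,\dots,u_{l-1},\qquad x_1,\dots,x_l,\qquad\text{and the rows of }P_i\text{ for }l-j\le i\le l.
\]
For $l>T$ use the same rule with those $x_i$ and $P_i$ that exist, including the output $x_{T+1}$. There are fewer than $2t+(j+1)s\le n$ constraints, so the choice is possible.

It remains to check that the answer to query $i$ is determined by $u_1,\dots,u_i$. At $x_i$ we have $\omega_l=0$ for $l\ge i$. This settles the value and the gradient. A zero block has zero Hessian. A nonzero block contains only indices $l\le i+j-2$, and its Hessian is
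\[
\norm{\omega_{[b]}}I_j+\omega_{[b]}\omega_{[b]}^\T/\norm{\omega_{[b]}}.
\]
A row $p$ of $P_i$ is orthogonal to $u_l$ for $i\le l\le i+j$. So the differences of $U^\T p$ vanish at all indices $l\ge i$ within the nonzero blocks. The displayed matrix preserves this property. Therefore $\nabla^2f(x_i)p$ lies in the span of $u_1,\dots,u_i$ and is computable from these vectors.

All answers are thus consistent with the final function $f$. The output is orthogonal to $u_l$ for $l>t/2$, so it is not an $\eps$-minimizer.
\end{proof}

If $m=X^\theta$ with $0<\theta<1/3$, then $m^{1/7}X^{2/7}$ exceeds each of the three terms in Theorem~\ref{thm:main}(i) by a power of $X$. So for $n\ge X^{1/3}$, with $n$ and $\kappa$ polynomial in $X$, randomized methods are polynomially faster than deterministic ones throughout this range.

\subsection{Randomized algorithms}

The first and last terms of our upper bounds cannot be improved. Part (i) below is essentially known \cite{ASS,GKNS}. We include a short proof in our setting, using the random rotation argument of \cite{WS}.

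Part (ii) rests on the following result \cite[Theorem~2.1]{Dorn}. Let $\eps\le LD^2/32$. Suppose that a randomized algorithm uses exact function values to find an $\eps$-minimizer, with probability $2/3$, of every convex quadratic with Hessian norm at most $L$ and a minimizer of norm at most $D$. Then it needs at least $\frac n{4096}\min\{n,\sqrt{LD^2/\eps}\}$ values.

\begin{proposition}\label{prop:rand}
Consider a randomized algorithm that makes at most $T$ calls and finds an $\eps$-minimizer with probability at least $2/3$. There is an absolute constant $c_3$ for which the following hold.
\begin{enumerate}
\item[(i)] Suppose that its queries and output always have norm at most $R$, where $R\ge D$. If $X\ge c_3$ and $n\ge c_3(R/D)^2X^{10/7}$, then $T=\Omega(X^{2/7})$, even if every call returns the full Hessian.
\item[(ii)] Suppose that $L\ge32n^2\eps/D^2$. Then $T=\Omega(m)$ for the product oracle, $T=\Omega(\min\{n,m^2\})$ for the sketch oracle, and $T=\Omega(m^2)$ for the restricted oracle.
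\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $t$ be the largest even integer with $384\,t^{7/2}<X$, and suppose that $T\le t/2$. Define $f$ by \eqref{eq:hard}, now with $U$ uniformly random, $\beta=D/(2t^{3/2})$ and
\[
F(\zeta)=\frac13\sum_{l=1}^t(|\omega_l|-1)_+^3-\zeta_1.
\]
The minimizer of $F$ has $\omega_l=2$ for all $l$, so Assumption~\ref{ass} holds. If $|\zeta_l|\le\frac12$ for all $l>t/2$, then $F(\zeta)-\min F\ge t/3$, and the error in $f$ exceeds $\eps$.

Consider a modified run in which query $i$ is answered after deleting the cubic terms with $l\ge i$. In this run $x_i$ depends only on the seed and on $u_1,\dots,u_{i-1}$. For $l\ge i$, the vector $u_l$ is conditionally uniform on the unit sphere of a space of dimension at least $n-t$. Chebyshev's inequality gives
\[
\Pr\bigl(|u_l^\T x_i|>\beta/2\bigr)\le\frac{4R^2}{\beta^2(n-t)}.
\]
The sum over all pairs $i\le l$ is at most $16t^5R^2/(D^2(n-t))\le1/4$. When none of these events occurs, the deleted terms vanish to second order at every query. The modified run is then the true run, and its output has error above $\eps$. Hence for some $U$ the success probability is at most $1/4$.

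(ii) For a quadratic, a directional derivative is determined by two function values, and a number $p^\T\nabla^2f\,p'$ by four. The three oracles can therefore be simulated with $O(ns)$, $O(n+s^2)$ and $O(s^2)$ values respectively. The result quoted above requires $n^2/4096$ values.
\end{proof}

By Proposition~\ref{prop:V}(i), the queries of Algorithm~\ref{alg:main} stay within $5D$ of $x_0$, provided that the finite-difference steps are small. It thus belongs to the class covered by part (i).

\subsection{Choice of $s$}

Consider the product oracle. With $s=\lceil nX^{-1/7}\rceil$, Theorem~\ref{thm:main} gives $\tilde O(X^{2/7})$ calls. In high dimension, no larger subspace improves on this by more than logarithmic factors.

If $X\le n^3$, the choice $s=\lceil nX^{-1/3}\rceil$ gives $\tilde O(X^{1/3})$ calls and $\tilde O(n)$ Hessian-vector products in total. Under the hypothesis of Proposition~\ref{prop:rand}(ii), this total is optimal up to logarithms.

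For the sketch oracle, the optimal rate is retained as soon as $s\ge\max\{nX^{-1/28},c_2\Lambda\}$. In all three cases the fraction $s/n$ that is needed decreases as a power of the accuracy.

\section{Conclusions}\label{sec:conclusions}

For convex functions with Lipschitz Hessian, we showed that full gradients and low-dimensional random sketches of the Hessian give the optimal second-order rate, up to logarithms. The ratio $n/s$ appears only in terms of lower order in $1/\eps$. No rank assumption is needed, because curvature that defeats the sketch can be moved into the metric, and this can happen only a limited number of times. Deterministic subspaces do not have this property in high dimension.

Two questions remain open. The first concerns intermediate sketch sizes. For the product oracle and $X^{1/7}<m<X^{1/3}$, our upper and lower bounds differ by a factor of at most $X^{1/28}$, apart from logarithms, and the gap is wider for the other two oracles. The second is whether the same rates can be reached with $O(ns)$ memory.

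\end{document}
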